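# Lipschitz linearization of convex inequalities with the Hausdorff metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beer, Cánovas, López and Parra study a convex inequality $f(x)\le 0$ in Euclidean $\mathbb R^n$ through the linear system of its tangent inequalities. We determine how stable such a system can be, in the Hausdorff metric, under uniform perturbations of the finite convex function $f$. Given a compact set $K_0$ and $\alpha>0$, we construct a system that contains every tangent inequality based in $K_0$, contains only tangent inequalities based within distance $\alpha$ of $K_0$, and is a Lipschitz function of $f$. Its set of slopes has Lipschitz constant at most $8\sqrt n/\alpha$. If $K_0$ lies in a ball of radius $R_0$, no constant below $\sqrt n/(R_0+\alpha)$ is possible. On uniform neighborhoods of radius one, a concave modulus of continuity $\omega$ can be achieved with a constant independent of $n$ if and only if $\int_0^1 t\,\omega(t)^{-2}dt<\infty$. In contrast, if two functions with bounded slopes are linearized over a common enlargement of $K_0$, the best worst-case Hölder exponent for $n\ge2$ is $1/(n+1)$, even when the enlargement is chosen after seeing both functions.

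**Keywords.** Convex inequalities · Linearization · Subdifferential · Hausdorff metric · Semi-infinite systems

**Mathematics Subject Classification:** 90C31, 49J53, 49J52, 90C25, 90C34.

## 1 Introduction

We consider the convex inequality
$$f(x)\le 0,\qquad f\in\Gamma,\tag{1}$$
where $\Gamma$ is the set of finite convex functions on Euclidean $\mathbb R^n$. Its solution set is denoted by $\mathcal L(f)$. Each set $S\subset\mathbb R^n$ of base points gives a linear system $\{a'x\le b,\ (a,b)\in U_S(f)\}$ of *tangent inequalities*, where
$$U_S(f):=\{(a,\,a'z-f(z)):\ z\in S,\ a\in\partial f(z)\}.\tag{2}$$
Here $a'x$ is the inner product. We write $\mathbb B$ for the closed unit ball, $d_H$ for the Hausdorff distance, and $d_S(f_1,f_2):=\sup_S|f_1-f_2|$.

Beer, Cánovas, López and Parra [2] computed the Lipschitz modulus of the feasible set of a linear system under Hausdorff perturbations, and applied it to (1) by means of (2). Let $f_0$ have a Slater point and a bounded feasible set, and put $E_0:=\mathcal L(f_0)+\alpha_0\mathbb B$ and $E:=E_0+\alpha\mathbb B$. For $f_1,f_2$ within a small distance $\delta$ of $f_0$, and $x_1\in\mathcal L(f_1)$ near a nominal solution, they obtain
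$$d(x_1,\mathcal L(f_2))\le\kappa\big(\rho\,d_H(\partial f_1(S),\partial f_2(S))+d_E(f_1,f_2)\big),\tag{3}$$
with constants $\kappa,\rho$. Here $S=E_0+\sqrt\delta\,\mathbb B$, or $S=E_0$ when $f_0$ is differentiable [2, Theorem 4.1 and Corollary 4.1]. The subdifferential term measures the instability of the linear system itself. Our objective is to find out how much of that instability can be removed.

Fix a nonempty compact set $K_0$ and put $K:=K_0+\alpha\mathbb B$, with $\alpha>0$. We allow any closed set of slopes $A(f)$ such that
$$\partial f(K_0)\subset A(f)\subset\partial f(K).\tag{4}$$
Both extremes in (4) are discontinuous functions of $f$. Our contributions are the following.

* There is a choice satisfying $d_H(A(f_1),A(f_2))\le(8\sqrt n/\alpha)\,d_K(f_1,f_2)$ for all $f_1,f_2\in\Gamma$ (Theorem 3.1).
* If $K$ lies in a ball of radius $R$, every choice has Lipschitz constant at least $\sqrt n/R$ (Theorem 4.1). For a singleton $K_0$, this determines the optimal constant within a factor of $8$.
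* On neighborhoods $\{f:d_K(f,f_0)\le1\}$, the concave moduli attainable independently of $n$ are characterized by an integral test (Theorem 4.2). For instance, $t\log^p(1/t)$ is attainable exactly when $p>1/2$.
* For $n\geq2$, the subdifferential term in (3) can be as large as a constant times $d_E(f_1,f_2)^{1/(n+1)}$ for all enlargements $S=E_0+r\mathbb B$ at once. This happens arbitrarily close to a quadratic $f_0$, and the exponent is exact for functions with bounded slopes (Theorem 5.1).

The closest antecedents are square-root estimates. The Brøndsted–Rockafellar argument [4] approximates a subgradient of $f_1$ by a subgradient of $f_2$ at a displaced point. Hölder estimates of order $1/2$ for subdifferentials are given by Attouch and Wets [1] and in [3], which is the tool used in [2]. Each application of these estimates displaces the base point again, and the displacements accumulate along a sequence of perturbations. The difficulty in (4) is to keep the base point in $K$ after arbitrarily many perturbations.

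The Lipschitz estimates we know of concern other objects or other metrics. They hold for $\varepsilon$-subdifferentials with $\varepsilon>0$ [9], for hypodifferentials of a fixed function [6], or when $f_1-f_2$ is measured in the Lipschitz seminorm [13, Proposition 5.2]. The order $\sqrt n$ is also that of the Steiner point, the optimal selector of convex bodies [10]. That theory gives neither of our bounds: $\partial f(K)$ need not be convex, so subgradients cannot be averaged, and $A$ is allowed to be set-valued.

Our construction uses nested sets, in the spirit of the proof of Ekeland's principle [7]. The lower bound adapts the cube argument of Friedman and Linial for convex body chasing [8]; see also [5, Lemma 5.4].

Section 2 collects the preliminary facts. Section 3 constructs the Lipschitz linearization, and Section 4 studies the role of the dimension. Section 5 returns to the setting of (3).

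## 2 Preliminaries and first results

We write $B(c,r):=c+r\mathbb B$ and $K_r:=K_0+r\mathbb B$, so that $K=K_\alpha$. The supremum norm over $\mathbb R^n$ is $\|\cdot\|_\infty$. As in [2], $\mathbb R^{n+1}$ carries the norm $\max\{\|a\|,|b|\}$, and $\rho:=\max\{1+\|x\|:x\in K\}$. For $f\in\Gamma$ and nonempty compact $S$, the set $\partial f(S)$ is nonempty and compact [12, Theorem 24.7].

### 2.1 Admissible linearizations

An *admissible linearization* on $\Gamma_0\subset\Gamma$ assigns to each $f\in\Gamma_0$ a closed set $A(f)$ satisfying (4). It is *$L$-Lipschitz* if $d_H(A(f_1),A(f_2))\le L\,d_K(f_1,f_2)$ on $\Gamma_0$. Its linear system has the coefficient set
$$U^A(f):=\{(a,f^*(a)):a\in A(f)\},$$
where $f^*$ is the conjugate of $f$. Thus $U_{K_0}(f)\subset U^A(f)\subset U_K(f)$. The following variant of [2, Lemma 4.3] shows that it is enough to study the slopes.

**Lemma 2.1.** *The sets $U^A(f)$ are compact, and*
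$$d_H(A(f_1),A(f_2))\le d_H(U^A(f_1),U^A(f_2))\le\rho\,d_H(A(f_1),A(f_2))+d_K(f_1,f_2).$$

*Proof.* The first inequality follows by projecting onto the slopes. For $a\in\partial f(K)$ we have $f^*(a)=\max_{z\in K}(a'z-f(z))$. Hence, for $a_i\in A(f_i)$,
$$|f_1^*(a_1)-f_2^*(a_2)|\le\rho\|a_1-a_2\|+d_K(f_1,f_2).$$
This gives the second inequality and, with $f_1=f_2$, compactness. ∎

### 2.2 Local conjugates

For $f\in\Gamma$ and $z\in K_0$, define $g_{f,z}\in\Gamma$ by
$$g_{f,z}(a):=\max_{\|v\|\le\alpha}\{a'v-f(z+v)\}.$$

**Lemma 2.2.**

*(i) $\|g_{f_1,z}-g_{f_2,z}\|_\infty\le d_K(f_1,f_2)$.*

*(ii) Every $a\in\partial f(z)$ minimizes $g_{f,z}$ on $\mathbb R^n$.*

*(iii) If $v\in\partial g_{f,z}(a)$ and $\|v\|<\alpha$, then $a\in\partial f(z+v)\subset\partial f(K)$.*

*Proof.* Part (i) is immediate. For (ii), we have $g_{f,z}\ge-f(z)$, with equality on $\partial f(z)$. For (iii), $g_{f,z}$ is the conjugate of the sum of $f(z+\cdot)$ and the indicator function of $\alpha\mathbb B$. By [12, Theorem 23.5], $a$ is a subgradient of this sum at $v$, and the indicator vanishes near $v$. ∎

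## 3 A Lipschitz linearization

By Lemma 2.2, we need to attach to each convex $g$ a set that contains its minimizers, varies in a Lipschitz way with $g$, and consists of points where $g$ has a small subgradient. We use minimizers of $g$ over certain intersections of balls.

Fix an increasing bijection $\psi$ of $[0,\infty)$ such that $\psi(r)/r$ is nondecreasing. Fix also a set $C_0$, which is either $\mathbb R^n$ or a closed ball of positive radius. Theorem 3.1 needs only $C_0=\mathbb R^n$ and linear $\psi$. The general case is used in Section 4.

Given balls $B(c_j,r_j)$ with $r_j>0$, $j=1,\dots,k$, put $C_j:=C_{j-1}\cap B(c_j,r_j)$. We call this list a *chain for $(g,a)$*, where $g\in\Gamma$ and $a\in\mathbb R^n$, if:

* **(C1)** $c_j\in C_{j-1}$ for $j=1,\dots,k$;
* **(C2)** $a\in C_k$ and $a$ minimizes $g$ on $C_k$;
* **(C3)** for $j=1,\dots,k$ and all $y\in C_{j-1}$,
$$g(a)+g(c_j)-2g(y)<\psi\big(\max\{r_j,\|y-c_j\|\}\big).$$

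Let $\mathcal C(g)$ be the set of points $a$ that admit a chain. We allow $k=0$, so $\mathcal C(g)$ contains all minimizers of $g$ on $C_0$. Taking $y=a$ in (C3) gives
$$g(c_j)-g(a)<\psi(r_j),\qquad j=1,\dots,k.\tag{5}$$

The first lemma repairs a chain after a perturbation. The balls are relaxed, starting from the last one, until the available decrease of the function pays for the damage to (C3).

**Lemma 3.1.** *Let $g,\tilde g\in\Gamma$ and $\delta>0$ satisfy $\|g-\tilde g\|_\infty\le\delta$. For every $a\in\mathcal C(g)$ there is $\tilde a\in\mathcal C(\tilde g)$ with $\|a-\tilde a\|\le\psi^{-1}(8\delta)$.*

*Proof.* Take a chain for $(g,a)$ and put $h:=\psi^{-1}(8\delta)$. For a closed convex set $C$ containing $a$, let
$$D(C):=\tilde g(a)-\min\{\tilde g(y):y\in C\cap B(a,h)\}\ge0.$$
By (C2), $D(C_k)\le2\delta$. Let $m\in\{0,\dots,k\}$ be the smallest index with $D(C_m)\le4\delta$, and discard all balls of index greater than $m$.

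If $m=0$, put $\tilde C:=C_0$.

If $m\ge1$, consider the function
$$r\mapsto D\big(C_{m-1}\cap B(c_m,r)\big),\qquad r\ge r_m.$$
It is finite and concave, and it is right-continuous at $r_m$ by compactness. Hence it is continuous. Its value at $r_m$ is at most $4\delta$. Its value at $r_m+h$ is $D(C_{m-1})>4\delta$, because $B(a,h)\subset B(c_m,r_m+h)$. So it equals $4\delta$ at some $\tilde r_m\ge r_m$. Replace $r_m$ by $\tilde r_m$, and put $\tilde C:=C_{m-1}\cap B(c_m,\tilde r_m)$.

In both cases $a\in\tilde C$ and $D:=D(\tilde C)\le4\delta$, with equality if $m\ge1$. Append $B(a,h)$ as ball number $m+1$. Let $\tilde a$ minimize $\tilde g$ on $\tilde C\cap B(a,h)$, so that $\tilde g(\tilde a)=\tilde g(a)-D$. The new list satisfies (C1) and (C2) for $(\tilde g,\tilde a)$. It remains to check (C3).

Let $1\le j\le m$. The set $C_{j-1}$ is unchanged, the $j$-th radius has not decreased, and $D=4\delta$. For $y\in C_{j-1}$,
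$$\tilde g(\tilde a)+\tilde g(c_j)-2\tilde g(y)=\tilde g(a)+\tilde g(c_j)-2\tilde g(y)-4\delta\le g(a)+g(c_j)-2g(y).$$
So (C3) is inherited from the old chain.

For the last ball, take $y\in\tilde C$ and put $\lambda:=\max\{1,\|y-a\|/h\}$. The point $a+(y-a)/\lambda$ lies in $\tilde C\cap B(a,h)$, so convexity gives $\tilde g(y)\ge\tilde g(a)-\lambda D$. Therefore
$$\tilde g(\tilde a)+\tilde g(a)-2\tilde g(y)\le(2\lambda-1)D<8\delta\lambda=\lambda\psi(h)\le\psi(\lambda h),$$
which is (C3) for $j=m+1$. ∎

Repeated repairs can produce arbitrarily long chains. The second lemma bounds a subgradient independently of the length.

**Lemma 3.2.** *Consider a finite list of balls $B(c_j,r_j)$, $r_j>0$, in which each center belongs to all the preceding balls. Let $a$ minimize $g\in\Gamma$ on their intersection. Then there is $v\in\partial g(a)$ with the following properties.*

*(i) If $\sigma>0$ and $g(c_j)-g(a)<\sigma r_j$ for all $j$, then $\|v\|<\sigma\sqrt n$.*

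*(ii) Suppose the indices are partitioned into classes $I_\nu$, and the radii within each class differ by a factor of at most $2$. If $g(c_j)-g(a)\le\sigma_\nu r_j$ for all $j\in I_\nu$, then $\|v\|^2\le4\sum_\nu\sigma_\nu^2$.*

*Proof.* By induction, the intersection has nonempty interior. The optimality condition [12, Theorem 27.4 and Corollary 23.8.1] gives $v\in\partial g(a)$ of the form
$$v=\sum_{j\in J}\mu_ju_j,\qquad\mu_j>0,\qquad u_j:=\frac{c_j-a}{r_j},$$
where $\|u_j\|=1$ for all $j\in J$. By Carathéodory's theorem for cones we may assume $|J|\le n$. If $J=\emptyset$, then $v=0$ and we are done.

For $i<j$ in $J$, the inclusion $c_j\in B(c_i,r_i)$ reads $\|r_iu_i-r_ju_j\|^2\le r_i^2$. Equivalently,
$$u_i'u_j\ge\frac{r_j}{2r_i}>0.\tag{6}$$
The subgradient inequality gives, for $j\in J$,
$$\sum_{i\in J}\mu_i\,u_i'u_j=v'u_j\le\frac{g(c_j)-g(a)}{r_j}.\tag{7}$$

(i) By (6) and (7), $\mu_j\le v'u_j<\sigma$. Hence $\|v\|^2=\sum_{j\in J}\mu_j\,v'u_j<n\sigma^2$.

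(ii) By (6), $u_i'u_j\ge1/4$ whenever $i,j\in J\cap I_\nu$. If this set is nonempty, (7) yields $\sum_{i\in J\cap I_\nu}\mu_i\le4\sigma_\nu$. So the class contributes at most $4\sigma_\nu^2$ to $\sum_{j\in J}\mu_j\,v'u_j$. ∎

**Theorem 3.1.** *For every nonempty compact $K_0\subset\mathbb R^n$ and every $\alpha>0$, there is an admissible linearization $A$ on $\Gamma$ such that*
$$d_H(A(f_1),A(f_2))\le\frac{8\sqrt n}{\alpha}\,d_K(f_1,f_2)\qquad\text{for all }f_1,f_2\in\Gamma.$$

*Proof.* Take $C_0:=\mathbb R^n$ and $\psi(r):=\alpha r/\sqrt n$, and define
$$A(f):=\operatorname{cl}\bigcup_{z\in K_0}\mathcal C(g_{f,z}).$$
Lemma 2.2(ii) gives $\partial f(K_0)\subset A(f)$.

If $a\in\mathcal C(g_{f,z})$, then (5) and Lemma 3.2(i) provide $v\in\partial g_{f,z}(a)$ with $\|v\|<\alpha$. By Lemma 2.2(iii), $a\in\partial f(K)$. Since $\partial f(K)$ is closed, (4) holds.

Put $\delta:=d_K(f_1,f_2)$. If $\delta=0$, the local conjugates coincide and $A(f_1)=A(f_2)$. Otherwise, Lemmas 2.2(i) and 3.1 place every point of $\mathcal C(g_{f_1,z})$ within $8\sqrt n\,\delta/\alpha$ of $\mathcal C(g_{f_2,z})$, and conversely. This bound passes to unions and closures. ∎

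## 4 The role of the dimension

### 4.1 A lower bound

Fix $s_1,\dots,s_d>0$. For $u\in[-1,1]^d$, let $\phi_u$ be the convex function on $\mathbb R^d$ given by
$$\phi_u(x):=\sum_{i=1}^d\Big((|x_i|-s_i)_++u_i\max\{-s_i,\min\{x_i,s_i\}\}\Big).$$
The $i$-th summand has slopes $-1,u_i,1$ and breakpoints $\pm s_i$. Consequently,
$$\|\phi_u-\phi_w\|_\infty\le\sum_is_i|u_i-w_i|,\tag{8}$$
and
$$p\in\partial\phi_u(x)\ \text{ and }\ p_i\ne u_i\ \text{ for all }i\quad\Longrightarrow\quad\|x\|^2\ge\sum_is_i^2.\tag{9}$$

The next lemma shows that a slowly moving point can be made to miss every $u_i$. We write $e_i$ for the coordinate vectors.

**Lemma 4.1.** *Let $d\le n$, $t_i>0$, $h_i\ge0$, and $Q:=\prod_{i=1}^d\{-t_i,0,t_i\}$. Let $A_u\subset\mathbb R^n$, $u\in Q$, be nonempty compact sets such that $d_H(A_u,A_w)\le h_i$ whenever $u-w=\pm t_ie_i$. For every $a^0\in A_0$ there are $u\in Q$ and $a\in A_u$ with*
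$$\|a-a^0\|\le\sum_{j=1}^dh_j,\qquad|a_i-u_i|\ge t_i-\sum_{j=i}^dh_j\quad(i=1,\dots,d).$$

*Proof.* Start with $u^0=0$. At step $i$, choose $u_i\in\{-t_i,t_i\}$ with $|a^{i-1}_i-u_i|\ge t_i$. Put $u^i:=u^{i-1}+u_ie_i$, and choose $a^i\in A_{u^i}$ with $\|a^i-a^{i-1}\|\le h_i$. Then $u^d$ and $a^d$ have the stated properties. ∎

**Theorem 4.1.** *Suppose $K$ lies in a ball of radius $R$. Let $A$ assign to each $f\in\Gamma$ a nonempty closed subset of $\partial f(K)$, and suppose $A$ is $L$-Lipschitz. Then $L\ge\sqrt n/R$.*

*In particular, if $K_0$ lies in a ball of radius $R_0\ge0$, the infimum $L^*$ of the Lipschitz constants of admissible linearizations on $\Gamma$ satisfies*
$$\frac{\sqrt n}{R_0+\alpha}\le L^*\le\frac{8\sqrt n}{\alpha}.$$

*Proof.* After a translation, $K\subset R\mathbb B$. Put $d:=n$ and suppose $LR<\sqrt d$. Choose $s>0$ and $q\in(0,1)$ with
$$s\sqrt d>R,\qquad\theta:=\frac{Ls}{1-q}<1.\tag{10}$$
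For any $\tau\in(0,1]$, set
$$s_i:=s,\qquad t_i:=\tau q^{i-1},\qquad h_i:=Lst_i.\tag{11}$$
Then $\sum_{j\ge i}h_j\le\theta t_i$. By (8), Lemma 4.1 applies to $A_u:=A(\phi_u)$. It yields $u$ and $a\in\partial\phi_u(K)$ with $a_i\ne u_i$ for all $i$. By (9), $K$ contains a point of norm at least $s\sqrt d>R$, a contradiction. The upper bound for $L^*$ is Theorem 3.1. ∎

### 4.2 Moduli that do not depend on the dimension

Let $\omega$ be a concave increasing bijection of $[0,\infty)$. For $f_0\in\Gamma$, put $\Gamma(f_0):=\{f\in\Gamma:d_K(f,f_0)\le1\}$.

**Theorem 4.2.** *Fix $\alpha>0$. The following conditions are equivalent.*

*(i) $\displaystyle\int_0^1\frac{t}{\omega(t)^2}\,dt<\infty$.*

*(ii) There is $L>0$ such that, for every $n$, every nonempty compact $K_0\subset\mathbb R^n$ and every $f_0\in\Gamma$, some admissible linearization on $\Gamma(f_0)$ satisfies*
$$d_H(A(f_1),A(f_2))\le L\,\omega(d_K(f_1,f_2))\qquad\text{for all }f_1,f_2\in\Gamma(f_0).\tag{12}$$

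*(iii) Condition (ii) holds with $K_0$ restricted to $\{0\}$.*

*Proof.* The function $\beta(r):=\omega^{-1}(r)/r$ is nondecreasing. Writing $\omega^{-1}(r)^2=\int_0^{\omega^{-1}(r)}2t\,dt$ and exchanging the integrals, we get
$$\int_0^{\omega(1)}\beta(r)^2\,\frac{dr}r=\int_0^1t\Big(\frac1{\omega(t)^2}-\frac1{\omega(1)^2}\Big)dt.$$
Thus, for any fixed $r>0$, condition (i) is equivalent to
$$\sum_{\nu\ge0}\beta(2^{-\nu}r)^2<\infty.\tag{13}$$

(i) ⇒ (ii). Put $r_0:=16/\alpha$. Choose $L\ge1$, depending only on $\alpha$ and $\omega$, such that
$$\frac{256}{L^2}\sum_{\nu\ge0}\beta(2^{1-\nu}r_0)^2\le\frac{\alpha^2}2.$$
Take $\psi(r):=8\,\omega^{-1}(r/L)$. Then $\psi(r)/r$ is nondecreasing and at most $8\beta(r)/L$, and $\psi^{-1}(8\delta)=L\omega(\delta)$.

For $z\in K_0$, let $P_z:=\bigcup_{f\in\Gamma(f_0)}\partial f(z)$. For $p\in P_z$, write $\mathcal C_p$ for the construction of Section 3 with $C_0=B(p,r_0)$. Define
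$$A(f):=\operatorname{cl}\bigcup_{z\in K_0}\ \bigcup_{p\in P_z}\mathcal C_p(g_{f,z}),\qquad f\in\Gamma(f_0).$$
The index sets of these unions do not depend on $f$, so Lemma 3.1 gives (12) as before. If $a\in\partial f(z)$, then $a\in P_z$ and $a\in\mathcal C_a(g_{f,z})$. Hence $\partial f(K_0)\subset A(f)$.

Now let $g:=g_{f,z}$ and $a\in\mathcal C_p(g)$. By Lemma 2.2, $p$ minimizes a function at uniform distance at most $2$ from $g$. Therefore
$$g(p)-g(a)\le4=(\alpha/4)\,r_0.$$
Take a chain for $(g,a)$ and place $B(p,r_0)$ at the start of the list. Delete the balls of radius greater than $2r_0$. They contain $B(p,r_0)$, so the intersection does not change.

Let $B(p,r_0)$ form a class by itself, and group the other balls according to $r_j\in(2^{-\nu}r_0,2^{1-\nu}r_0]$, $\nu\ge0$. By (5) and Lemma 3.2(ii), some $v\in\partial g(a)$ satisfies
$$\|v\|^2\le4\Big(\frac\alpha4\Big)^2+\frac{256}{L^2}\sum_{\nu\ge0}\beta(2^{1-\nu}r_0)^2<\alpha^2.$$
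Lemma 2.2(iii) now gives $A(f)\subset\partial f(K)$.

(ii) ⇒ (iii) is trivial.

(iii) ⇒ (i). Let $L$ be as in (iii), and suppose (i) fails. For $i\ge1$, put
$$t_i:=\tau2^{-i},\qquad s_i:=\frac1{4L}\,\beta\Big(\frac{t_i}{4L}\Big),\qquad h_i:=L\omega(s_it_i)=\frac{t_i}4,$$
where $\tau\in(0,1]$ is small enough that $\sum_is_it_i\le1$. Since (13) fails, there is $n$ with $\sum_{i\le n}s_i^2>\alpha^2$.

In this dimension take $f_0:=\phi_0$. By (8), the functions $\phi_u$, $u\in Q$, belong to $\Gamma(f_0)$, and Lemma 4.1 applies to $A_u:=A(\phi_u)$. Since $\sum_{j\ge i}h_j\le t_i/2$, we obtain $u$ and $a\in\partial\phi_u(\alpha\mathbb B)$ with $a_i\ne u_i$ for all $i$. This contradicts (9). ∎

**Remark 4.1.** If $\omega(t)=t\log^p(1/t)$ near $0$, with $p\ge0$, then (i) holds exactly when $p>1/2$. In particular, on $\Gamma(f_0)$ every Hölder exponent below $1$ is attainable with a constant independent of $n$.

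## 5 Application to convex inequalities

We return to the setting of [2, Section 4]. Assume that $\mathcal L(f_0)$ is bounded and that $f_0(\hat x)<0$ for some $\hat x$. Take $K_0=E_0:=\mathcal L(f_0)+\alpha_0\mathbb B$, with $\alpha_0>0$, and $K=E:=E_0+\alpha\mathbb B$. Let $\mathcal F(U)$ denote the solution set of $\{a'x\le b,\ (a,b)\in U\}$.

**Corollary 5.1.** *There is a compact-valued mapping $U$ on $\Gamma$, with $U_{E_0}(f)\subset U(f)\subset U_E(f)$, such that*
$$d_H(U(f_1),U(f_2))\le\Big(1+\frac{8\rho\sqrt n}\alpha\Big)d_E(f_1,f_2)\qquad\text{for all }f_1,f_2\in\Gamma.$$
*Moreover, $\mathcal F(U(f))=\mathcal L(f)$ whenever $d_E(f,f_0)$ is small enough.*

*Proof.* Take $U:=U^A$, with $A$ from Theorem 3.1, and apply Lemma 2.1. Tangent inequalities are valid on $\mathcal L(f)$, so $\mathcal L(f)\subset\mathcal F(U(f))$.

For the converse we argue along the lines of [2, Lemma 4.2]. If $f$ is close to $f_0$, then $f(\hat x)<0$ and $f>0$ on the boundary of $E_0$, so $\mathcal L(f)\subset E_0$. Given $x$ with $f(x)>0$, choose $z$ between $\hat x$ and $x$ with $f(z)=0$, and take $a\in\partial f(z)$. Then $a'(\hat x-z)<0$, hence $a'(x-z)>0$. Thus $x$ violates an inequality of $U_{E_0}(f)$. ∎

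**Remark 5.1.** Let $x_0\in\mathcal L(f_0)$. The point $\hat x$ is a strong Slater point of $U(f_0)$, so the Lipschitz modulus of $\mathcal F$ at $(U(f_0),x_0)$ is finite [2, Corollary 3.1]. For any larger $\kappa$, Corollary 5.1 gives locally
$$d(x_1,\mathcal L(f_2))\le\kappa\Big(1+\frac{8\rho\sqrt n}\alpha\Big)d_E(f_1,f_2),$$
with no subdifferential term. A Lipschitz estimate for the feasible set alone also follows from Robinson's classical error bound [11], without the factor $\sqrt n$. What is new here is the Lipschitz dependence of the tangent system. For that system the factor cannot be avoided, even locally and with a ball as nominal feasible set.

**Proposition 5.1.** *Let $n\ge2$ and $0\le L<\sqrt{n-1}/(1+\alpha_0+\alpha)$. There is $f_0\in\Gamma$, with $\mathcal L(f_0)=\mathbb B$ and $f_0(0)<0$, such that no admissible linearization for $K_0=E_0$ is $L$-Lipschitz on a neighborhood of $f_0$.*

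*Proof.* Put $d:=n-1$ and $R:=1+\alpha_0+\alpha$. Choose $s,q,\theta$ as in (10), take $s_i:=s$, and put $\gamma:=(1-\theta)q^{d-1}$. Writing $x=(y,x_n)$, define
$$f_u(x):=\max\big\{\|x\|-1,\ \phi_u(y)+N(x_n-1-\alpha_0/2)\big\},$$
where $N>1+2/\gamma$ and $N\alpha_0/2>\max\{\sqrt n,\alpha_0\}$.

For $u=0$ the second term is negative on $\mathbb B$, so $\mathcal L(f_0)=\mathbb B$ and $f_0(0)<0$. At $(1+\alpha_0)e_n\in E_0$ the second term is the larger one, so $a^0:=Ne_n\in\partial f_0(E_0)$.

Suppose $A$ is admissible and $L$-Lipschitz near $f_0$. Use (11), with $\tau$ so small that all $f_u$, $u\in Q$, lie in that neighborhood. Lemma 4.1 gives $u$, $x\in R\mathbb B$ and $a\in\partial f_u(x)$ with
$$\|a-Ne_n\|\le\tau,\qquad|a_i-u_i|\ge\gamma\tau\quad(i\le d).$$
By the subdifferential rule for a maximum, $a=\lambda v+(1-\lambda)(p,N)$, where $\lambda\in[0,1]$, $\|v\|\le1$ and $p\in\partial\phi_u(y)$. The last coordinate gives $\lambda(N-1)\le\tau$. Hence $|a_i-p_i|\le2\lambda<\gamma\tau$, and so $p_i\ne u_i$ for all $i\le d$. By (9), $\|y\|\ge s\sqrt d>R$, a contradiction. ∎

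### 5.1 Linearization over a common enlargement

Estimate (3) uses one set of base points for both functions. We finally show that no choice of its enlargement radius can match Theorem 3.1. The following lemma is the standard Brøndsted–Rockafellar argument [4]; compare [2, Corollary 2.1(ii)].

**Lemma 5.1.** *If $d_K(f_1,f_2)\le\delta$ and $0\le r<r+s\le\alpha$, then*
$$\partial f_1(K_r)\subset\partial f_2(K_{r+s})+(2\delta/s)\mathbb B.$$

*Proof.* Let $a\in\partial f_1(z)$, with $z\in K_r$, and let $\lambda>2\delta/s$. The convex function $f_2(x)-a'x+\lambda\|x-z\|$ is larger on the boundary of $B(z,s)$ than at $z$. So it has a minimizer $x$ in the interior of that ball, and there $d(a,\partial f_2(x))\le\lambda$. Let $\lambda\downarrow2\delta/s$ and use the compactness of $\partial f_2(K_{r+s})$. ∎

**Theorem 5.1.**

*(i) Let $\Lambda,\delta>0$, and let $f_1,f_2\in\Gamma$ satisfy $\partial f_i(K)\subset\Lambda\mathbb B$ and $d_K(f_1,f_2)\le\delta$. Then there is $r\in[0,\alpha]$ with*
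$$d_H(\partial f_1(K_r),\partial f_2(K_r))\le9\Lambda\Big(\frac\delta{\alpha\Lambda}\Big)^{1/(n+1)}.$$

*(ii) Let $n\ge2$ and $f_0(x):=(\|x\|^2-1)/2$. For $0<\varepsilon\le1/64$, put $\delta:=(8\varepsilon)^{n+1}/16$. There are $f_1,f_2\in\Gamma$ with $\|f_i-f_0\|_\infty\le\varepsilon^2/2$ and $\|f_1-f_2\|_\infty\le\delta$ such that*
$$d_H(\partial f_1(r\mathbb B),\partial f_2(r\mathbb B))\ge\frac\varepsilon2\ge\frac1{16}\,\delta^{1/(n+1)}\qquad\text{for every }r\ge1.$$

*Proof.* (i) Dividing the functions by $\Lambda$, we may assume $\Lambda=1$. Put $\varepsilon:=3(2\delta/\alpha)^{1/(n+1)}$. It suffices to find $r$ for which the distance is at most $2\varepsilon$, and this is trivial if $\varepsilon\ge1$. Otherwise put $s:=2\delta/\varepsilon$ and $N:=(3/\varepsilon)^n>1$, so that $\alpha/s=3N$.

Call $m\in\{0,\dots,\lfloor3N\rfloor-1\}$ *bad for $f_i$* if $\partial f_i(K_{(m+1)s})$ contains a point at distance greater than $\varepsilon$ from $\partial f_i(K_{ms})$. Choose one such point for each bad index. Because the sets increase with $m$, these are points of $\mathbb B$ at mutual distances greater than $\varepsilon$. By volume, there are at most $(1+2/\varepsilon)^n\le N$ of them.

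Since $\lfloor3N\rfloor>2N$, some $m$ is bad for neither function. By Lemma 5.1,
$$\partial f_1(K_{ms})\subset\partial f_2(K_{(m+1)s})+\varepsilon\mathbb B\subset\partial f_2(K_{ms})+2\varepsilon\mathbb B,$$
and the same holds with $f_1$ and $f_2$ exchanged.

(ii) Put $\tau:=(8\varepsilon)^n/2$, so that $\tau\le\varepsilon/2$ and $\delta=\varepsilon\tau$.

We first choose points $z_0,z_1,\dots$ with $\|z_m\|=1+m\tau$ and mutual distances at least $4\varepsilon$. By volume, the unit ball of $\mathbb R^{n-1}$ contains at least $(8\varepsilon)^{1-n}$ points at mutual distances at least $8\varepsilon$. Lift them vertically to the sphere of radius $1+m\tau$ to obtain candidates for $z_m$. Fewer than $4\varepsilon/\tau=(8\varepsilon)^{1-n}$ of the earlier points are at distance less than $4\varepsilon$ from this sphere, and each excludes at most one candidate. So a candidate remains.

Let $\xi_m:=z_m/\|z_m\|$, $w_m:=z_m+\tau\xi_m$ and $\chi(x):=\frac12(\varepsilon-\|x\|)_+^2$. Define
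$$f_1:=f_0-\sum_m\chi(\cdot-z_m),\qquad f_2:=f_0-\sum_m\chi(\cdot-w_m).$$
The $m$-th terms of both sums are supported in $B(z_m,\varepsilon+\tau)$. These balls are disjoint and form a locally finite family. Since $0\le\chi\le\varepsilon^2/2$ and $\chi$ is $\varepsilon$-Lipschitz, the stated uniform bounds follow.

The function $\frac12\|x\|^2-\chi(x)$ is a convex nondecreasing function of $\|x\|$. Hence $f_0-\chi(\cdot-z)$ is convex for every $z$. So $f_1$ and $f_2$ are locally convex, and therefore convex. Direct computation gives $\partial f_1(z_m)=B(z_m,\varepsilon)$ and $\partial f_2(w_m)=B(w_m,\varepsilon)$, together with
$$\nabla f_2(x)=\begin{cases}w_m+\varepsilon\,\dfrac{x-w_m}{\|x-w_m\|}&\text{if }0<\|x-w_m\|\le\varepsilon,\\[2mm] x&\text{if }x\notin\bigcup_lB(w_l,\varepsilon).\end{cases}\tag{14}$$

Given $r\ge1$, choose $m$ with $\|z_m\|\le r<\|w_m\|$. Then $p:=z_m+\varepsilon\xi_m\in\partial f_1(r\mathbb B)$. Let $x\in r\mathbb B$ and $a\in\partial f_2(x)$.

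If $x\in B(w_l,\varepsilon)$ for some $l\ne m$, then $a\in B(w_l,\varepsilon)$, and $\|a-p\|\ge2\varepsilon-\tau\ge\varepsilon$. Otherwise we use $\xi_m'x\le r<\|w_m\|$. It implies $x\neq w_m$, and both cases of (14) give $\xi_m'a\le\|w_m\|$. Hence
$$\|p-a\|\ge\xi_m'(p-a)\ge\varepsilon-\tau\ge\varepsilon/2.$$
Thus $d(p,\partial f_2(r\mathbb B))\ge\varepsilon/2$. ∎

In part (ii) we have $\mathcal L(f_0)=\mathbb B$, so the example covers every set $S$ that occurs in (3), including $S=E_0$ in the differentiable case.
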